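# Sparse-Input Neural Networks Attain the Optimal Rate for Almost Every Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse-input neural network is fitted with a sparse group lasso penalty on its first layer. When $s$ of $p$ features are relevant, its excess loss over the best network of the same architecture is known to be at most of order $s^{5/2}\log p/n$, up to logarithms. That bound assumes curvature and identifiability of the population loss, and its constants may depend further on $s$. We remove these assumptions for sparse multi-index models, under a design condition that includes correlated Gaussian features. For tanh networks of any depth and widths, and for almost every link function for which a best network exists, the excess loss is $O(s\log(np)/n)$ and the irrelevant weights have $\ell_1$-norm $O(s\sqrt{\log(np)/n})$. The constants do not depend on $n$, $p$ or $s$. The target need not be a network, and the best network need not be identifiable. A lower bound shows that the exponent of $s$ in the excess loss is optimal.

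## 1 Introduction

In many prediction problems the features far outnumber the observations, and the few features that matter interact in unknown ways. For such problems Feng and Simon (2017) proposed sparse-input neural networks (SPINN), in which a sparse group lasso penalty acts on the input weights.

Their theory does not assume that the data come from a network. It compares the fit with the best network of the chosen architecture. Up to powers of $\log n$, it bounds the excess loss by $O_p(n^{-1}s^{5/2}\log p)$ and the irrelevant weights by $O_p(n^{-1/2}s^{5/2}\sqrt{\log p})$. Reducing the exponent of $s$ was left open.

These bounds require every optimal network to be sparse, to be generic, and to be a critical point of the population loss. They also require a Hessian condition and a global identifiability condition, both uniform in $p$. None of these can be checked when the target is unknown.

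In this paper we obtain the exponent one without those assumptions. We suppose that the regression function is $g(Bx)$, where $B$ has $s$ nonzero columns and the link $g$ is any bounded function. Our bound holds for all $g$ outside a negligible set, provided that a best network exists. For one hidden layer, Gaussian features and continuous links, existence is automatic.

The main difficulty is that an optimal network may contain duplicated or unused nodes and may lie on the boundary of the parameter set. We prove an error bound that remains valid at such points. It controls averages of duplicated nodes, which suffices because the penalty is convex.

Section 2 defines the estimator and Section 3 reviews earlier work. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Sparse-input neural networks

Fix hidden layers of widths $m_1,\dots,m_L$ and one output node, and let $\psi=\tanh$. The network with parameters $\eta=\{(\theta_a,t_a)\}_{a=1}^{L+1}$ computes
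$$z_0=x,\qquad u_a=\theta_az_{a-1}+t_a,\qquad z_a=\psi(u_a),\qquad f_\eta=u_{L+1}.\tag{1}$$
The entries of $u_a$ are the preactivations of layer $a$. The loss is $\ell(y,u)=A(u)-yu$, where $A(u)=u^2/2$ for regression and $A(u)=\log(1+e^u)$ for classification. We write $\ell_\eta=\ell(y,f_\eta(x))$.

For $\alpha\in[0,1]$, define
$$\Omega(\theta)=\sum_j\big\{(1-\alpha)\|\theta_{\cdot j}\|_1+\alpha\|\theta_{\cdot j}\|_2\big\},\qquad N(\eta)=\sum_{a=2}^{L+1}\|\theta_a\|_F^2 .$$
Let $\Theta_d$ be the set of networks with $d$ inputs such that $N(\eta)\le K^2$ and $|t_{L+1}|\le K_0$, where $K>0$. A SPINN estimator is any $\hat\eta\in\Theta_p$ at which
$$\frac1n\sum_{i=1}^n\ell(Y_i,f_\eta(X_i))+\lambda_0N(\eta)+\lambda\,\Omega(\theta_1)\tag{2}$$
is within $\lambda^2$ of its infimum over $\Theta_p$.

Feng and Simon fit (2) with free intercepts. In their theory they set $\lambda_0=0$ and place all intercepts, together with the upper weights, in a ball of radius $K$. We leave the hidden intercepts free. Our proof compares $\hat\eta$ only with optimal networks, so it also covers their constrained estimator when $K_0\ge K$ and their ball contains the optimal networks of $\Theta_p$.

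## 3 Related Work

The closest result is that of Feng and Simon (2017), which adapts the analysis of mixture regressions by Städler et al. (2010). Without curvature assumptions, norm-based bounds for networks are logarithmic in $p$ but of order $n^{-1/2}$ (Bartlett 1998; Taheri et al. 2021; Lederer 2022).

Other results assume that the target is a network, or is close to one. Dinh and Ho (2020) replace the Hessian condition by Łojasiewicz's inequality, for fixed $p$ and with an unspecified exponent. Li et al. (2023) recover sparse two-layer ReLU networks up to the noise level from order $s^3\log^4p$ Gaussian samples. Fan and Gu (2024) obtain nonparametric rates with a nonconvex clipped penalty. Their bounds contain a multiple of the approximation error, so they do not control the excess over the best network of a fixed architecture.

Several of our tools have antecedents.

- Separating the index from the rest of the features is standard for linear fits under an unknown link (Li and Duan 1989; Plan and Vershynin 2016).
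- Mendelson (2008) derived fast rates over nonconvex classes from stability of the best approximation under movement of the target. Generic quadratic growth and strict complementarity are familiar in optimization (Drusvyatskiy et al. 2016).
- Identifying tanh networks through their poles goes back to Fefferman (1994). Lemma 2(i) below is due to Vlačić and Bölcskei (2021) and Grohs and Trödler (2026), who also isolate a pole belonging to a single node. We need a version for higher derivatives, which we prove by differential algebra in the style of Rosenlicht (1972).
- The geometry of duplicated nodes was studied by Fukumizu and Amari (2000). The scaling in Lemma 4 parallels that for overfitted mixtures (Chen 1995).

## 4 Theoretical Guarantees

### 4.1 Problem Setup and Notation

The observations are independent copies of $(X,Y)$. We write $\mathbb P$ and $\mathbb P_n$ for population and sample means. The excess loss is
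$$\mathcal E(\eta)=\mathbb P\ell_\eta-\inf_{\eta'\in\Theta_p}\mathbb P\ell_{\eta'} .$$
We impose two conditions on the data, with a common constant $\kappa$.

**Condition 1.** We have $\mathbb E[Y\mid X]=g(Z)$ with $Z=BX\in\mathbb R^r$ and $g$ bounded. The matrix $B$ satisfies $\|B\|_{op}\le\kappa$, and its columns vanish outside a set $S$ of size $s$. The law $\mu$ of $Z$ has a density that is positive on some ball. Each feature, and $Y-g(Z)$ given $X$, has sub-Gaussian norm at most $\kappa$.

**Condition 2.** There is $U\in\mathbb R^{p\times r}$ with $BU=\mathrm{Id}$ such that $W=X-UZ$ is independent of $Z$, and
$$\|v_S\|_2\,\Pr(|v^\top X-c|\le\epsilon)\le\kappa\epsilon\qquad\text{whenever }v^\top U=0,\ c\in\mathbb R,\ \epsilon\ge0.\tag{3}$$

There are two main examples.

- *Correlated Gaussian features.* Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma_{jj}\le1$ and $\Sigma\succeq c\,\mathrm{Id}$. Normalize $B$ so that $B\Sigma B^\top=\mathrm{Id}$, and take $U=\Sigma B^\top$. Then $\mu$ is standard Gaussian, and the requirements on $B$ and $X$ hold with $\kappa$ depending only on $c$. Here $s$ and $p$ may grow while $g$ stays fixed.
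- *Independent irrelevant features.* Let $Z=X_S$ be independent of $X_{S^c}$, and take $U=B^\top$. Then (3) is vacuous, and the irrelevant features may depend on each other arbitrarily. This covers the simulation design of Feng and Simon. Here $r=s$, so constants that depend on $g$ also depend on $s$.

We take $K_0$ large enough that
$$K_0>|(A')^{-1}(\mathbb EY)|+K\sqrt{m_L}.\tag{4}$$
The bound on $t_{L+1}$ is then never active at an optimum. Indeed, the best output intercept solves $\mathbb EA'(f_\eta)=\mathbb EY$. Since $|f_\eta-t_{L+1}|\le K\sqrt{m_L}$, every network with $N\le K^2$ that solves this equation has $|t_{L+1}|<K_0$.

For networks with $r$ inputs, put
$$R(f)=\int\{A(f)-gf\}\,d\mu,\qquad \mathcal E_0(\eta)=R(f_\eta)-\inf_{\eta'\in\Theta_r}R(f_{\eta'}).$$
For $\eta\in\Theta_p$, let $\eta^w\in\Theta_r$ have first layer $(\theta_1U,\,t_1+\theta_1w)$ and the same upper layers. By independence, $\mathbb P\ell_\eta=\mathbb E R(f_{\eta^W})$. Conversely, a network in $\Theta_r$ lifts to $\Theta_p$ when $\theta_1$ is replaced by $\theta_1B$. The two infima therefore agree, and
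$$\mathcal E(\eta)=\mathbb E\,\mathcal E_0(\eta^W).\tag{5}$$
In particular, an optimal network exists in $\Theta_p$ exactly when one exists in $\Theta_r$. We write $f_0$ for the function computed by an optimal network in $\Theta_r$, and $\ell_0=\ell(y,f_0(Bx))$.

Finally we define "almost every", in the spirit of Aronszajn (1976). Consider a random link
$$g=g_0+\sum_{l\ge1}\beta_l\phi_l .\tag{6}$$
Here $g_0$ and the $\phi_l$ are bounded, and the linear span $\Phi$ of the $\phi_l$ is dense in $L^2(\mu)$. The $\beta_l$ are independent, have densities, and satisfy $\sum_l|\beta_l|\|\phi_l\|_\infty<\infty$ almost surely. A set of links is *negligible* if it has probability zero under every such series. Thus an arbitrarily small random perturbation of any link avoids a given negligible set.

### 4.2 Results

For $\tilde\lambda>0$, let $\mathcal T_{\tilde\lambda}$ be the set of samples on which, for all $\eta\in\Theta_p$,
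$$(\mathbb P-\mathbb P_n)(\ell_\eta-\ell_0)\le\tilde\lambda\,\Omega(\theta_{1,S^c})+\tilde\lambda\sqrt s\,\|f_\eta-f_0\circ B\|_{L^2(\mathbb P)}+s\tilde\lambda^2 .\tag{7}$$

**Theorem 1.** *Fix the architecture, the loss, $K$, $K_0$, $\kappa$ and $\mu$. There is a negligible set $\mathcal G$ of links with the following property. Let $g$ satisfy (4) and be of one of three types:*

*(a) $g\notin\mathcal G$, and an optimal network exists;*

*(b) $g=A'(f_0)$, where $f_0$ is nonconstant, is computed by a network in $\Theta_r$, and cannot be computed after removing a hidden node from the architecture;*

*(c) $g=A'(f_0)$, where $f_0$ is any nonconstant function computed by a network in $\Theta_r$.*

*Then the optimal function $f_0$ is unique. Moreover, there is a constant $C$, depending only on $g$ and the fixed quantities, such that the following holds for all $n,p,s,\alpha$ and all distributions satisfying Conditions 1 and 2. Let $\lambda\ge2\tilde\lambda$ and $\lambda_0\ge0$, with $\lambda_0\ge C\lambda\sqrt s$ for type (c). Then on $\mathcal T_{\tilde\lambda}$,*
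$$\mathcal E(\hat\eta)+\lambda\,\Omega(\hat\theta_{1,S^c})\le C\,(s\lambda^2+\lambda_0^2).\tag{8}$$

Type (a) is the main case. It allows any approximation error and any $K$, whether or not the constraint is active. It makes no assumption on the form of the optimal networks. Types (b) and (c) cover targets that are exactly networks, which a statement about almost every link may miss.

The next theorem shows that $\tilde\lambda$ can be chosen without knowing $s$.

**Theorem 2.** *Suppose that Condition 1 holds, $n\ge2$ and $\log(np)\le n$. There is $C_1$, depending only on the architecture, $K$, $K_0$, $\kappa$ and $\|g\|_\infty$, such that $\Pr(\mathcal T_{\tilde\lambda})\ge1-1/n$ for $\tilde\lambda=C_1\sqrt{\log(np)/n}$.*

Take $\lambda=2\tilde\lambda$, with $\lambda_0=0$ for types (a) and (b) and $\lambda_0=C\lambda\sqrt s$ for type (c). With probability at least $1-1/n$,
$$\mathcal E(\hat\eta)\le C'\,\frac{s\log(np)}{n},\qquad\|\hat\theta_{1,S^c}\|_1\le C's\sqrt{\frac{\log(np)}n},$$
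where $C'$ does not depend on $n$, $p$ or $s$. The excess loss thus vanishes once $n\gg s\log(np)$, whereas the earlier bound needs at least $n\gg s^{5/2}\log p$.

This rate cannot be improved, even by a procedure that knows the link.

**Theorem 3.** *Consider regression with $X\sim\mathcal N(0,\mathrm{Id}_p)$ and independent standard normal noise. Let $g$ be a Lipschitz link of type (a) or (b). There is $c>0$ such that, whenever $2r\le s\le p/4$, every estimator $\tilde\eta$ with values in $\Theta_p$ satisfies*
$$\sup_B\mathbb E\,\mathcal E(\tilde\eta)\ge c\min\Big\{1,\frac{s\log(p/s)}n\Big\}.$$
*The supremum is over matrices with orthonormal rows and at most $s$ nonzero columns.*

The upper and lower bounds agree up to a constant when $p\ge\max(n,s^2)$.

Like Feng and Simon, we assume in type (a) that an optimal network exists. This can often be verified.

**Proposition 1.** *Under (4), an optimal network exists (i) for every link uniformly close enough to a given link of type (b), and (ii) for every bounded continuous link if $L=1$ and $\mu$ is standard Gaussian.*

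## 5 Discussion

For almost every link that has a best network, SPINN estimates that network at the rate of the linear lasso. The sparsity of the best network and the required growth of the loss are consequences of the model.

Some limits remain. Condition 2 restricts the features, and we do not derive it from the conditions of Feng and Simon, so their theorem applies to some designs that ours does not. The constant in (8) comes from compactness, and we do not track its dependence on the link or the widths. For type (c), the ridge parameter depends on this constant and on $s$. Finally, the results concern near-global minimizers of (2), and do not show that gradient methods find them.

## A Proofs

### A.1 Proof of Theorem 1

We first prove an error bound for networks with $r$ inputs (Lemma 7). We then transfer it to $p$ inputs (Lemma 8) and insert it in the basic inequality.

Until Lemma 8, networks have $r$ inputs. Norms and inner products of functions refer to $L^2(\mu)$, and norms of arrays are Euclidean. We index nodes by $i,j$, omitting the layer, and $\theta_{ji}$ is the weight from $i$ to $j$. Since $\mu$ has all moments, each preactivation is a smooth function of $\eta$ with values in every $L^q(\mu)$, $q<\infty$. Remainders are understood in these norms. For a direction $\dot\eta$, we write $\dot u_j$ and $\ddot u_j$ for derivatives along $\eta+\tau\dot\eta$ at $\tau=0$.

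A node is *constant* if its preactivation is constant. The other nodes of a layer are divided into *classes*, two nodes being in the same class if their preactivations agree up to sign. Since $\psi$ is odd, we may flip signs so that all nodes of a class $I$ have the same preactivation $u_I$.

Let $\mathcal K_0$ be the field of real rational functions of the input. Let $\mathcal K_a$ be generated over $\mathcal K_{a-1}$ by the functions $e^{2u_i}$ of layer $a$. These fields consist of quotients of real analytic functions and are closed under partial derivatives. The entries of $z_a$ and $u_{a+1}$ lie in $\mathcal K_a$.

**Lemma 1 (Independence).** *The functions $1$ and $\psi^{(k)}(u_I)$, for $k\ge0$ and $I$ a class of hidden layer $a$, are linearly independent over $\mathcal K_{a-1}$.*

*Proof.* Let $\mathcal U_a$ be the real span of $1$ and the entries of $z_{a-1}$. We prove the lemma by induction together with the statement

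$(H_a)$: $e^u\notin\mathcal K_{a-1}$ for every nonconstant $u\in\mathcal U_a$.

This is clear for $a=1$. Assume $(H_a)$.

Exponentials of elements of $\mathcal U_a$ with nonconstant differences are linearly independent over $\mathcal K_{a-1}$. Otherwise, take a shortest relation and divide by one term to get $1+\sum_lF_le^{v_l}=0$, with each $v_l$ nonconstant. Every partial derivative gives a shorter relation, whose terms must vanish. So each $F_le^{v_l}$ is a nonzero constant, contrary to $(H_a)$.

The elements $2u_I$ generate a free abelian subgroup of $\mathcal U_a/\mathbb R$. Choose a basis $b_1,\dots,b_d$ and put $E_l=e^{b_l}$. By the previous paragraph, the $E_l$ are algebraically independent over $\mathcal K_{a-1}$. Hence $\mathcal K_a$ is the fraction field of the Laurent polynomial ring $\mathcal R=\mathcal K_{a-1}[E^{\pm1}]$, which has unique factorization. Moreover,
$$\psi(u_I)=1-2/P_I,\qquad P_I=1+c_IE^{\nu_I},\qquad c_I>0,\quad\nu_I\in\mathbb Z^d\setminus\{0\}.$$

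Take any nonempty family of classes, and let $I$ maximize $\|\nu_I\|$ in it. We claim that $P_I$ has a prime factor that divides no other $P_{I'}$ of the family.

Choose a real vector $y$ with $\nu_I^\top y=-\log c_I$, and evaluate at $E=\exp(y+\mathrm i\pi\nu_I/\|\nu_I\|^2)$. There $P_I=0$. If also $P_{I'}=0$, then $\nu_{I'}^\top\nu_I/\|\nu_I\|^2$ is an odd integer. Cauchy–Schwarz gives $\nu_{I'}=\pm\nu_I$, and then $c_{I'}=c_I^{\pm1}$, so $I'=I$. Thus $P_I$ divides no power of $\prod_{I'\ne I}P_{I'}$ in $\mathbb R[E^{\pm1}]$. The same holds in $\mathcal R$: apply to the coefficients an $\mathbb R$-linear map $\mathcal K_{a-1}\to\mathbb R$ that fixes $1$. This proves the claim.

Now let $Q_I$ be polynomials over $\mathcal K_{a-1}$, not all constant, and apply the claim to the classes with nonconstant $Q_I$. For one such $I$, the sum $\sum_{I'}Q_{I'}(\psi(u_{I'}))$ has a pole of order at least $\deg Q_I$ at a prime of $\mathcal R$. Since $\psi^{(k)}$ is a polynomial of degree $k+1$ in $\psi$, the lemma follows for layer $a$.

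Finally, let $u=c+\sum_I\gamma_I\psi(u_I)\in\mathcal U_{a+1}$ be nonconstant. Some partial derivative $\partial u=\sum_I\gamma_I(\partial u_I)\psi'(u_I)$ is nonzero, so it has a pole of order at least two. But $\partial$ maps $\mathcal R$ into itself, so $\partial F/F$ has at most simple poles for every nonzero $F\in\mathcal K_a$. Hence $e^u\notin\mathcal K_a$, which is $(H_{a+1})$. ∎

Put $\theta_{jI}=\sum_{i\in I}\theta_{ji}$. By Lemma 1, this total has the same value $\theta_{JI}$ for all $j$ in a class $J$. A nonconstant output node counts as a class.

A network is *clean* if it has no constant node and every hidden class $I$ has $\theta_{JI}\ne0$ for some $J$. It is *reduced* if in addition every class is a single node.

Any network with nonconstant output can be cleaned. First absorb the constant nodes into the next intercepts and delete them. Then, from the top layer down, delete the classes whose totals into all remaining nodes vanish. This preserves the remaining preactivations and does not increase $N$. Merging each class then gives a reduced network.

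A *representation* of $f_0$ is a network that computes $f_0$. It has the fitted architecture unless it was obtained by cleaning or merging. Deleted nodes can always be restored with zero weights.

**Lemma 2.** *Let $f_0$ be a nonconstant network function.*

*(i) Its reduced representation is unique up to permutations and sign flips. The derivative $Df$ with respect to the parameters is injective there. Denote its range by $T=T(f_0)$.*

*(ii) Let $\eta$ be a clean representation. Then $T\subset\operatorname{range}Df_\eta$. Attach functions $v_j\in\mathcal K_a$ to the nodes of layer $a+1$, where $1\le a\le L$, and propagate them upward by $v_j=\sum_i\theta_{ji}\psi'(u_i)v_i$. Suppose that the function reached at the output lies in $T$. Then for each class $J$ of layer $a+1$ there are reals $c_j$ with $\sum_{j\in J}c_j=1$ such that*
$$\sum_{j\in J}c_jv_j\in\operatorname{span}_{\mathcal K_{a-1}}\{1,\psi(u_I),\psi'(u_I):I\text{ a class of }\eta\text{ in layer }a\}.$$
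*This remains true if the fields are enlarged by adding to layer $a$ a node with zero outgoing weights.*

*Proof.* We begin with a descent argument in a clean network. Suppose that functions $v_j$ are given from some layer $b$ upward and lie in $\mathcal K_{b-1}$ in layer $b$. Suppose that in each higher layer
$$v_j=\sum_i\theta_{ji}\psi'(u_i)v_i+\text{(a real affine function of the previous layer's outputs)}.\tag{A.1}$$
We claim that if $v$ vanishes at the output, then every class $I$ in these layers has real weights $c_i$ with $\sum_{i\in I}c_i=1$ and $\sum_{i\in I}c_iv_i=0$.

This holds at the output. Given $I$, choose a class $J$ in the next layer with $\theta_{JI}\ne0$, and let $c_j$ be its weights. By Lemma 1, the coefficient of $\psi'(u_I)$ in $\sum_jc_jv_j$ vanishes. So $c_i=\sum_jc_j\theta_{ji}/\theta_{JI}$ has the required properties.

(i) Place two reduced representations side by side and apply Lemma 1 to the combined network, from the top down. If two preactivations agree, then so do their intercepts and their coefficients on each class. Every node has a nonzero outgoing weight, so every node is matched up to sign with a node of the other network. This gives uniqueness.

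If $Df[\dot\eta]=0$, descent with $v=\dot u$ gives $\dot u_j=0$ for all $j$. Hence $\dot t_j+\sum_i\dot\theta_{ji}z_i=0$, and Lemma 1 gives $\dot\eta=0$.

(ii) Any increment of the reduced parameters can be reproduced in $\eta$. Give every node of $J$ the increment of its class, dividing the increment of $\theta_{JI}$ equally over $I$. So $T\subset\operatorname{range}Df_\eta$.

Now choose $\dot\eta$ such that $Df_\eta[\dot\eta]$ equals the function reached at the output, and apply descent to $v-\dot u$. This gives $\sum_jc_jv_j=\sum_jc_j\dot u_j$, and the right side lies in the stated span. Lemma 1 also applies to the enlarged network, so the last assertion follows in the same way. ∎

From now on, $f_0$ is a nonconstant optimal function, and $N_0\le K^2$ is the infimum of $N$ over its representations. By (4), every representation with $N\le K^2$ lies in $\Theta_r$. It is an interior point if $N<K^2$.

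**Lemma 3 (Limits).** *Let $\eta_k\in\Theta_r$ and $f_{\eta_k}\to f_0$ weakly. There are a subsequence and a representation $\eta_\infty$ of $f_0$ with $N(\eta_\infty)\le\lim N(\eta_k)$. In case of equality, the upper weights converge to those of $\eta_\infty$. Every node whose incoming weights or intercept diverge is constant in $\eta_\infty$. The parameters of the other first-layer nodes converge to those of $\eta_\infty$, and if no node diverges then $\eta_k\to\eta_\infty$.*

*Proof.* Pass to a subsequence along which the upper weights converge and the incoming parameters of each node either converge or tend to infinity in a limiting direction. A divergent first-layer node tends to the sign of a nonzero affine function, away from its zero set. A divergent upper node tends to $\pm1$.

Choose a ball on which the density of $\mu$ is positive and all these limits are constant. Define $\eta_\infty$ by taking limits, absorbing these constants into the next intercepts, and setting all parameters attached to divergent nodes to zero. Then $f_{\eta_k}\to f_{\eta_\infty}$ boundedly on the ball. So $f_{\eta_\infty}=f_0$ there, and everywhere by analyticity. The other assertions follow from the construction. ∎

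Write $V(\eta)=(\theta_1,t_1)$ for the first layer, with one row per node. An *averaging matrix* is a matrix $\Pi=\Lambda\Pi_0\Lambda$, where $\Lambda$ is a diagonal sign matrix and $\Pi_0$ averages over the blocks of a partition of the first layer. There are finitely many of them, and each satisfies $\Omega(\Pi\theta)\le\Omega(\theta)$.

The next lemma treats representations of least norm, which may have duplicated and unused nodes.

**Lemma 4.** *Let $\eta_k\in\Theta_r$, $f_{\eta_k}\to f_0$ weakly, and $\limsup N(\eta_k)\le N_0$. There are a representation $\eta^*$ with $N(\eta^*)=N_0$, an averaging matrix $\Pi$ and an index $l$ such that, along a subsequence,*
$$\|f_{\eta_k}-f_0\|+|N(\eta_k)-N_0|+\|\Pi V(\eta_k)-V(\eta^*)\|=O\big(|\langle\phi_l,f_{\eta_k}-f_0\rangle|+(N(\eta_k)-N_0)_+\big).$$
*No first-layer node of $\eta^*$ is deleted by cleaning.*

*Proof.* Let $\eta^*$ be the limit from Lemma 3. Then $N(\eta^*)=N_0$, and the upper weights converge to those of $\eta^*$. We apply to all $\eta_k$ the sign flips that align the classes of $\eta^*$.

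*Structure of $\eta^*$.* Call a node *dead* if cleaning deletes it, and *live* otherwise. Minimality of $N$ has three consequences.

- All upper weights attached to a dead node vanish.
- The nodes of a live class have equal outgoing weights. Otherwise, averaging those weights would preserve the function and lower $N$.
- No first-layer node is dead. Otherwise it could become a copy of a live first-layer node and take half of its outgoing weights, lowering $N$.

Thus $\theta^*_{ji}=\theta_{JI}/|I|$ for $i\in I$ and $j\in J$, intercepts agree within classes, and dead nodes are constant.

*Coordinates.* For each live $j$, replace its intercept in $\eta_k$ by $t_j+\sum_{i\text{ dead}}\theta_{ji}\psi(t_i)$. Let $\omega_k$ collect these modified intercepts and all weights. Then $\omega_k$ converges to the corresponding vector $\omega^*$ of $\eta^*$.

Consider the subspace of vectors that vanish on weights attached to dead nodes and whose other entries depend only on the classes involved. Here each input is its own class. This subspace contains $\omega^*$. Write $\omega_k-\omega^*=\sigma_k+\xi_k$, with $\sigma_k$ in the subspace and $\xi_k$ orthogonal to it, and set
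$$\rho_k^2=\|\sigma_k\|+\|\xi_k\|^2 .$$
If $\rho_k=0$ infinitely often, there is nothing to prove. Otherwise, pass to a subsequence with $\sigma_k/\rho_k^2\to\sigma$ and $\xi_k/\rho_k\to\xi$, along which $\psi(t_i)$ converges for each dead $i$. Then $\|\sigma\|+\|\xi\|^2=1$. A second index $0$ will denote an intercept.

*Expansion.* Let $\bar u_J^{(k)}$ be the mean preactivation of class $J$ in $\eta_k$. We claim that, for $j\in J$,
$$u_j^{(k)}-\bar u_J^{(k)}=\rho_kd_j+o(\rho_k),\qquad\bar u_J^{(k)}=u_J+\rho_k^2v_J+o(\rho_k^2).$$
In the first layer, $d_j$ and $v_J$ are the affine functions with coefficients $\xi_{j\cdot}$ and $\sigma_{J\cdot}$. In layer $a+1$ we have $d_j=\xi_{j0}+\sum_{i\text{ live}}\xi_{ji}\psi(u_i)$ and
$$\begin{aligned}v_J=\sigma_{J0}+e_J+\sum_I\Big\{&|I|\sigma_{JI}\psi(u_I)+\Big(\theta_{JI}v_I+\sum_{i\in I}\bar\xi_{Ji}d_i\Big)\psi'(u_I)\\&+\frac{\theta_{JI}}{2|I|}\Big(\sum_{i\in I}d_i^2\Big)\psi''(u_I)\Big\}.\end{aligned}\tag{A.2}$$
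Here $\sigma_{JI}$ is the common entry of $\sigma$ on the block $J\times I$, and $\bar\xi_{Ji}$ is the mean of $\xi_{ji}$ over $j\in J$. The dead nodes contribute
$$e_J=\sum_{i\text{ dead}}\bar\xi_{Ji}\,\lim_k\psi'(t_i^{(k)})\sum_{i'}\xi_{ii'}\lim_kz_{i'}^{(k)},$$
where $i'$ runs over layer $a-1$.

These formulas follow by induction on the layer, expanding $\psi(u_i^{(k)})$ to second order about $\bar u_I^{(k)}$. The terms of order $\rho_k$ cancel in the class mean because $\sum_{i\in I}(u_i^{(k)}-\bar u_I^{(k)})=0$ and $\sum_{i\in I}(\bar\xi_k)_{Ji}=0$. The functions $e_J$, $v_I$ and $d_i$ in (A.2) belong to $\mathcal K_{a-1}$.

Let "up" denote restriction to the upper weights. By orthogonality,
$$(N(\eta_k)-N_0)/\rho_k^2\to\nu:=2\langle\omega^*_{\rm up},\sigma_{\rm up}\rangle+\|\xi_{\rm up}\|^2.$$
Let $\Pi$ average over the first-layer classes. Then $\Pi V(\eta_k)-V(\eta^*)$ is the first-layer part of $\sigma_k$. So the left side in the lemma is $O(\rho_k^2)$. Since $\Phi$ is dense, it remains to show that $v_{\rm out}\ne0$ or $\nu>0$.

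Suppose that $v_{\rm out}=0$ and $\nu\le0$. Whenever $v_J=0$, Lemma 1 applied to (A.2) gives $\sigma_{J0}+e_J=0$ and $\sigma_{JI}=0$ for all $I$. For each $I$ with $\theta_{JI}\ne0$, it also gives $d_i=0$ for all $i\in I$, and then $v_I=0$.

Every class is reached in this way from the output. Hence all $v_I$ and $d_i$ vanish and $\sigma_{\rm up}=0$. In particular, the first-layer parts of $\sigma$ and $\xi$ vanish. Now $\nu\le0$ forces $\xi_{\rm up}=0$. Therefore $e_J=0$, $\sigma_{J0}=0$ and $\xi_{j0}=d_j=0$. This contradicts $\|\sigma\|+\|\xi\|^2=1$. ∎

When $N_0<K^2$, we must also treat optimal networks that do not have least norm. Let $\mathcal Z(\eta)$ be the affine space of networks with the same preactivations as $\eta$. A direction is tangent to it exactly when all $\dot u_j$ vanish. Call a representation $\eta$ of $f_0$ *regular* if

- (R1) it is clean;
- (R2) $\operatorname{range}Df_{\eta'}\subset T$ for all $\eta'\in\mathcal Z(\eta)$;
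- (R3) $Df_\eta[\dot\eta]=0$ and $D^2f_\eta[\dot\eta,\dot\eta]\in T$ imply that all $\dot u_j$ vanish.

This definition makes sense for any nonconstant network function and does not involve the link. It is invariant under multiplying the output layer by a positive number.

If $N_0<K^2$, some cleaned representation, with its deleted nodes restored, is an interior minimizer. Hence
$$\langle A'(f_0)-g,q\rangle=0\qquad\text{for all }q\in T.\tag{A.3}$$

**Lemma 5.** *Suppose that $N_0<K^2$, and that for each $h\in\Phi\cap T^\perp$ there is $C_h$ with*
$$|\langle h,f_\eta-f_0\rangle|\le C_h\,\mathcal E_0(\eta)\qquad\text{for all }\eta\in\Theta_r.\tag{A.4}$$
*Then every representation with $N<K^2$ is regular.*

*Proof.* Since $T$ is finite-dimensional and $\Phi$ is dense, any function orthogonal to $\Phi\cap T^\perp$ lies in $T$. At a representation $\eta$ with $N<K^2$ we have $\mathcal E_0(\eta+\tau\dot\eta)=O(\tau^2)$. So (A.4) gives
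$$\operatorname{range}Df_\eta\subset T.\tag{A.5}$$

*(R2).* For $h\in\Phi\cap T^\perp$, the map $\eta'\mapsto\langle h,Df_{\eta'}[\dot\eta]\rangle$ is a polynomial on $\mathcal Z(\eta)$. By (A.5) it vanishes near $\eta$, and hence everywhere.

*(R1).* Suppose that cleaning deletes a node of layer $a$. Restore that node with zero outgoing weights and preactivation $u=\epsilon u_i$, where $i$ is a retained node of the same layer. Choose $\epsilon\ne0$ so small that $u$ forms a new class and $N<K^2$.

Increase its weights into the retained nodes of layer $a+1$ at unit rate. By (A.5), the derivative of the output lies in $T$. Lemma 2(ii) with $v_j=\psi(u)$ then puts $\psi(u)$ in the span of $1$ and the functions $\psi(u_I),\psi'(u_I)$ of the old classes. This contradicts Lemma 1.

*(R3).* Let $\dot\eta$ satisfy the hypotheses of (R3), and suppose that some $\dot u_i\ne0$. Let $a\le L$ be the highest layer containing such a node, and let $I$ be its class. For $j$ in layer $a+1$ we have $\dot u_j=0$, so Lemma 1 gives
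$$\sum_{i\in I}\theta_{ji}\dot u_i=0.\tag{A.6}$$
The second derivatives obey
$$\ddot u_j=\sum_i\big\{2\dot\theta_{ji}\psi'(u_i)\dot u_i+\theta_{ji}\psi''(u_i)\dot u_i^2+\theta_{ji}\psi'(u_i)\ddot u_i\big\}.$$
Above layer $a+1$ only the last term survives, so Lemma 2(ii) applies to $v_j=\ddot u_j$. Choose $J$ with $\theta_{JI}\ne0$. The coefficient of $\psi''(u_I)$ gives
$$\sum_{i\in I}\Big(\sum_{j\in J}c_j\theta_{ji}\Big)\dot u_i^2=0.$$
The weights in this sum add to $\theta_{JI}\ne0$, and the $\dot u_i$ do not all vanish. So two nodes of $I$, which we call $1$ and $2$, have $\dot u_1^2\ne\dot u_2^2$.

Modify the network $\eta+\tau\dot\eta$ as follows, with all quantities evaluated in that network.

- For every $j$, add $\epsilon\theta_{jI}$ to $\theta_{j1}$ and subtract it from $\theta_{j2}$.
- For every $i\in I$, subtract $\epsilon(u_1-u_2)$ from $u_i$ by changing its incoming weights and intercept.

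For small $\tau$ and $\epsilon$, the resulting network $\eta(\tau,\epsilon)$ lies in $\Theta_r$. The modification preserves $\sum_{i\in I}\theta_{ji}$ and $\sum_{i\in I}\theta_{ji}u_i$. By (A.6) and Taylor expansion, it changes $u_j$ by
$$\tfrac12\tau^2\theta_{jI}\psi''(u_I)\big\{\epsilon(\dot u_1^2-\dot u_2^2)-\epsilon^2(\dot u_1-\dot u_2)^2\big\}+O(\tau^3).$$
Therefore
$$f_{\eta(\tau,\epsilon)}=f_0+\tau^2(q_0+\epsilon q_1+\epsilon^2q_2)+O(\tau^3),\qquad q_0=\tfrac12D^2f_\eta[\dot\eta,\dot\eta]\in T.$$

As $\tau\to0$, the ratio $\mathcal E_0(\eta(\tau,\epsilon))/\tau^2$ tends to $\langle A'(f_0)-g,\,q_0+\epsilon q_1+\epsilon^2q_2\rangle$. This polynomial in $\epsilon$ is nonnegative near zero and vanishes at zero by (A.3), so it is $O(\epsilon^2)$. Now (A.4) gives $q_1\in T$.

But $q_1$ is obtained by propagating $v_j=\frac12\theta_{jI}(\dot u_1^2-\dot u_2^2)\psi''(u_I)$ upward. For $j\in J$ these functions coincide and are nonzero multiples of $\psi''(u_I)$ over $\mathcal K_{a-1}$. This contradicts Lemmas 1 and 2(ii). ∎

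**Lemma 6 (Almost every link).** *For the random link (6), the following holds almost surely. If (4) holds and $f_0$ is optimal, then $f_0$ is nonconstant, and for each $l$ there is $C_l$ with*
$$|\langle\phi_l,f_\eta-f_0\rangle|\le C_l\sqrt{\mathcal E_0(\eta)}\qquad\text{for all }\eta\in\Theta_r.\tag{A.7}$$
*If moreover $N_0<K^2$, then (A.4) holds and every representation in $\Theta_r$ is regular.*

*Proof.* A network with one nonzero path computes $c+\epsilon\chi(w^\top x+t)$, where $\chi$ is odd, increasing and bounded. If a constant were optimal, $g-\int g\,d\mu$ would be orthogonal to all functions $\chi(w^\top x+t)$. Scaling $(w,t)$ to infinity, it would have integral zero on every half-space, so $g$ would be constant $\mu$-almost everywhere. This has probability zero.

For (A.7), fix all coefficients except $\beta=\beta_l$. The function $\Psi(\beta)=-\inf_{\Theta_r}R(f_\eta)$ is convex and Lipschitz. By Lebesgue's theorem on monotone functions, for almost every $\beta$ there is $C$ such that
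$$\Psi(\beta+\tau)\le\Psi(\beta)+\tau\Psi'(\beta)+C\tau^2\qquad\text{for all }\tau.$$
If $f_0$ is optimal at such a $\beta$, then $\Psi'(\beta)=\langle\phi_l,f_0\rangle$. Hence $\tau\langle\phi_l,f_\eta-f_0\rangle-C\tau^2\le\mathcal E_0(\eta)$ for all $\tau$. Optimizing over $\tau$ gives (A.7).

For the last assertion, fix the widths of the reduced representation, for which there are finitely many choices. Let $\mathcal M\subset\mathbb R^d$ be the open set of reduced networks $\zeta$ with these widths.

Let $\mathcal M'$ consist of those $\zeta$ for which $f_\zeta$ has an irregular representation with $N=K^2$ but none with $N<K^2$. Shrinking the output layer preserves irregularity and strictly lowers $N$. So each ray obtained by scaling the output layer of $\zeta$ meets $\mathcal M'$ at most once. The set $\mathcal M'$ is a difference of two projections of Borel sets, so it is measurable, and therefore null. Enlarge it to a Borel null set.

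Let $\mathcal M_k$ be the open set on which the matrix $(\langle\phi_l,\partial f_\zeta/\partial\zeta_b\rangle)_{l\le k,\,b\le d}$ has rank $d$. By Lemma 2(i), these sets increase to $\mathcal M$. Fix $k$ and the coefficients $\beta_l$ with $l>k$, and define
$$\mathcal B=\{(\zeta,\beta)\in\mathcal M_k\times\mathbb R^k:\ A'(f_\zeta)-g\perp T(f_\zeta)\}.$$
This is a smooth $k$-dimensional bundle over $\mathcal M_k$ whose fibers are affine spaces of dimension $k-d$.

In the fiber over $\zeta$, the set $\mathcal C_\zeta$ on which $R(f_\zeta)\le\inf_{\Theta_r}R(f_\eta)$ is closed and convex, because $R$ is affine in $\beta$. Its boundary in the fiber is therefore null. By Fubini's theorem,
$$\{(\zeta,\beta)\in\mathcal B:\ \zeta\in\mathcal M'\ \text{ or }\ \beta\in\partial\mathcal C_\zeta\}$$
is null in $\mathcal B$. Smooth maps between manifolds of equal dimension preserve null sets, so its projection to $\mathbb R^k$ is null.

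Jointly in all coefficients, this exceptional event is a projection of a Borel set and hence universally measurable. It therefore has probability zero. Discard these events for all $k$ and all widths.

Now let $f_0=f_\zeta$ be optimal with $N_0<K^2$, and let $h\in\Phi\cap T^\perp$. Take $k$ so large that $\zeta\in\mathcal M_k$ and $h$ is a combination of $\phi_1,\dots,\phi_k$. By (A.3), $(\zeta,\beta)\in\mathcal B$. So $\zeta\notin\mathcal M'$, and $\beta$ is interior to $\mathcal C_\zeta$ in its fiber.

Thus $f_0$ is also optimal for $g\pm\epsilon h$ for some $\epsilon>0$. This is (A.4) with $C_h=1/\epsilon$. By Lemma 5, no representation with $N<K^2$ is irregular. Since $\zeta\notin\mathcal M'$, none with $N=K^2$ is irregular either. ∎

We can now state the error bound. Put $\Delta_0(\eta)=\sqrt{\mathcal E_0(\eta)}$ for types (a) and (b), and $\Delta_0(\eta)=\sqrt{\mathcal E_0(\eta)}+(N(\eta)-N_0)_+$ for type (c).

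**Lemma 7 (Error bound).** *There is a negligible set $\mathcal G$ such that the following holds for links of types (a)–(c). The optimal function $f_0$ is unique and nonconstant. There are a constant $C$ and a finite set $\mathcal O\subset\Theta_r$ of its representations such that every $\eta\in\Theta_r$ satisfies*
$$\|f_\eta-f_0\|+(N(\eta^*)-N(\eta))_++\min\{1,\|\Pi V(\eta)-V(\eta^*)\|\}\le C\Delta_0(\eta)\tag{A.8}$$
*for some $\eta^*\in\mathcal O$ and some averaging matrix $\Pi$. For type (c), $N=N_0$ on $\mathcal O$.*

*Proof.* Let $\mathcal G$ be the set of links satisfying (4) that have an optimal network but fail the conclusion with $\Delta_0=\sqrt{\mathcal E_0}$. To show that $\mathcal G$ is negligible, we may assume the conclusions of Lemma 6.

For types (b) and (c), strong convexity of $A$ on bounded intervals gives $\mathcal E_0(\eta)\ge c\|f_\eta-f_0\|^2$. So (A.7) holds in every case, and $f_0$ is unique.

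Consider the finitely many first layers each of whose rows is, up to sign, a first-layer row of the reduced representation. For each one that occurs in a representation in $\Theta_r$, choose such a representation with least $N$. It exists by Lemma 3. These networks form $\mathcal O$. For type (c), keep only those with $N=N_0$.

If (A.8) fails for every $C$, there are $\eta_k$ for which the left side exceeds $k\Delta_0(\eta_k)$ for all $\eta^*$ and $\Pi$. The left side is bounded, so $\Delta_0(\eta_k)\to0$, and $f_{\eta_k}\to f_0$ weakly by (A.7). We obtain a contradiction by showing that, along a subsequence, the left side is $O(\Delta_0(\eta_k))$ for some $\eta^*$ and $\Pi$.

*Case 1: type (c), or type (a) with $N_0=K^2$.* Here $(N(\eta_k)-N_0)_+\le\Delta_0(\eta_k)$. Apply Lemma 4 and (A.7), and take the member of $\mathcal O$ with the first layer given by that lemma.

*Case 2: type (b).* Every representation is reduced, and all have the same $N$ by Lemma 2(i). By Lemma 3, a subsequence converges to a representation $\eta_\infty$. Injectivity of $Df_{\eta_\infty}$ gives $\|\eta_k-\eta_\infty\|=O(\|f_{\eta_k}-f_0\|)=O(\Delta_0(\eta_k))$. Take $\Pi=\mathrm{Id}$.

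*Case 3: type (a) with $N_0<K^2$.* The limit $\eta_\infty$ of Lemma 3 is regular. It has no constant node, so $\eta_k\to\eta_\infty$ along a subsequence. Let $\bar\eta_k$ be the orthogonal projection of $\eta_k$ onto $\mathcal Z(\eta_\infty)$, and put $\rho_k=\|\eta_k-\bar\eta_k\|$. We claim that $\rho_k=O(\Delta_0(\eta_k))$.

Otherwise, along a subsequence, $\mathcal E_0(\eta_k)=o(\rho_k^2)$ and $(\eta_k-\bar\eta_k)/\rho_k$ tends to a unit vector $\dot\eta$ normal to $\mathcal Z(\eta_\infty)$. Taylor expansion gives
$$f_{\eta_k}-f_0=Df_{\bar\eta_k}[\eta_k-\bar\eta_k]+\tfrac12\rho_k^2D^2f_{\eta_\infty}[\dot\eta,\dot\eta]+o(\rho_k^2).$$
Dividing by $\rho_k$ and using (A.7), we get $Df_{\eta_\infty}[\dot\eta]=0$. The first term on the right lies in $T$ by (R2). Dividing by $\rho_k^2$ and using (A.4), we therefore get $D^2f_{\eta_\infty}[\dot\eta,\dot\eta]\in T$. By (R3), $\dot\eta$ is tangent to $\mathcal Z(\eta_\infty)$, which is impossible. This proves the claim.

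Take $\Pi=\mathrm{Id}$ and the $\eta^*\in\mathcal O$ with first layer $V(\eta_\infty)=V(\bar\eta_k)$. Then $N(\eta^*)\le N(\bar\eta_k)$, so all three terms in (A.8) are $O(\rho_k)$. ∎

Lemma 7 does not involve $p$, $s$ or $B$. For $\eta\in\Theta_p$, define $\Delta(\eta)$ like $\Delta_0$, with $\mathcal E$ in place of $\mathcal E_0$. In the rest of this subsection, constants depend only on the quantities allowed in Theorem 1.

**Lemma 8 (Transfer to $p$ inputs).** *For every $\eta\in\Theta_p$ there is $\eta^*\in\mathcal O$ such that*
$$\|f_\eta-f_0\circ B\|_{L^2(\mathbb P)}\le C\Delta(\eta),\qquad N(\eta^*)-N(\eta)\le C\Delta(\eta),$$
$$\Omega(\theta_1^*B)-\Omega(\theta_{1,S})\le C\sqrt s\,\Delta(\eta).$$

*Proof.* By (5) and Minkowski's inequality, $\mathbb E\Delta_0(\eta^W)^2\le\Delta(\eta)^2$. Squaring (A.8) for $\eta^W$ and integrating gives the first bound.

With probability at least $1/2$ we have $\Delta_0(\eta^W)\le2\Delta(\eta)$. There are finitely many pairs $(\eta^*,\Pi)$. So for one fixed pair, the left side of (A.8) for $\eta^W$ is at most $\delta=2C\Delta(\eta)$ with probability at least a constant $c>0$. Since $N(\eta^W)=N(\eta)$, the second bound follows.

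For matrices with $s$ nonzero columns, $\Omega\le\sqrt{m_1s}\,\|\cdot\|_F$. Hence $\Omega(\theta_1^*B)\le C\sqrt s$, which gives the third bound when $\delta\ge1$. When $\delta<1$, we have
$$\|\Pi\theta_1U-\theta_1^*\|\le\delta,\qquad\Pr\big(\|\Pi\theta_1W+\Pi t_1-t_1^*\|\le\delta\big)\ge c .$$
Each row $v^\top$ of $\Pi\theta_1(\mathrm{Id}-UB)$ satisfies $v^\top U=0$, and $v^\top X$ is an entry of $\Pi\theta_1W$. So (3) gives $\|v_S\|\le\kappa\delta/c$. From
$$\Pi\theta_1-\theta_1^*B=(\Pi\theta_1U-\theta_1^*)B+\Pi\theta_1(\mathrm{Id}-UB)$$
we obtain $\|\Pi\theta_{1,S}-(\theta_1^*B)_S\|_F\le C\delta$. Therefore
$$\Omega(\theta_1^*B)\le\Omega(\Pi\theta_{1,S})+C\sqrt s\,\delta\le\Omega(\theta_{1,S})+C\sqrt s\,\delta.\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 8 to $\hat\eta$. Compare (2) at $\hat\eta$ with its value at the lift of $\eta^*$, which computes $f_0\circ B$:
$$\begin{aligned}&\mathcal E(\hat\eta)+\lambda_0\{N(\hat\eta)-N(\eta^*)\}+\lambda\Omega(\hat\theta_{1,S^c})\\&\qquad\le(\mathbb P-\mathbb P_n)(\ell_{\hat\eta}-\ell_0)+\lambda\{\Omega(\theta_1^*B)-\Omega(\hat\theta_{1,S})\}+\lambda^2.\end{aligned}$$
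By (7), Lemma 8 and $\lambda\ge2\tilde\lambda$,
$$\mathcal E(\hat\eta)+\lambda_0\{N(\hat\eta)-N(\eta^*)\}+\tfrac\lambda2\Omega(\hat\theta_{1,S^c})\le C_2\lambda\sqrt s\,\Delta(\hat\eta)+C_2s\lambda^2 .$$

For type (c) with $N(\hat\eta)>N_0$, the ridge term absorbs the second part of $\Delta(\hat\eta)$, provided that $\lambda_0\ge C_2\lambda\sqrt s$. In every other case $\Delta(\hat\eta)=\sqrt{\mathcal E(\hat\eta)}$, and Lemma 8 bounds the ridge term below by $-C\lambda_0\sqrt{\mathcal E(\hat\eta)}$. In all cases, then,
$$\mathcal E(\hat\eta)+\tfrac\lambda2\Omega(\hat\theta_{1,S^c})\le C(\lambda\sqrt s+\lambda_0)\sqrt{\mathcal E(\hat\eta)}+Cs\lambda^2 .$$
The inequality $xy\le(x^2+y^2)/2$ gives (8). ∎

### A.2 Proof of Theorem 2

We use two standard results.

- *Maurey's lemma* (Vershynin 2018, Corollary 0.0.4). The convex hull of $k$ vectors of Euclidean norm at most $b$ contains a $\delta$-net of cardinality at most $k^{\lceil4b^2/\delta^2\rceil}$.
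- *Talagrand's comparison inequality* (Vershynin 2018, Theorems 8.5.5 and 8.6.1). Suppose that a process on a Euclidean set $H$ satisfies $\|G_x-G_y\|_{\psi_2}\le\Lambda\|x-y\|$. Then with probability at least $1-2e^{-u^2}$,
$$\sup_{x,y\in H}|G_x-G_y|\le C\Lambda\{w(H)+u\operatorname{diam}H\},$$
where $w(H)$ is the Gaussian width.

Put $\epsilon_n=\sqrt{\log(np)/n}$, $h_\eta=f_\eta-f_0\circ B$, $l_\eta=\ell_\eta-\ell_0$ and $b(\eta)=\|\theta_{1,S^c}\|_1$. Then $|h_\eta|\le C$ and $b(\eta)\le\sqrt{m_1}\,\Omega(\theta_{1,S^c})$. Let $\|\cdot\|_n$ be the empirical $L^2$-norm. For $\gamma\in[1/n,1]$ and independent random signs $\varsigma_i$, define
$$G(\eta)=\frac1n\sum_{i=1}^n\varsigma_i\big(l_\eta-\tfrac\gamma4h_\eta^2\big)(X_i,Y_i).$$

**Lemma 9.** *With probability at least $1-n^{-10}$, for all $\eta\in\Theta_p$,*
$$|G(\eta)|\le C\{\epsilon_nb(\eta)+\sqrt s\,\epsilon_n\|h_\eta\|_n+s\epsilon_n^2\},$$
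*where $C$ does not depend on $\gamma$.*

*Proof.* By Bernstein's inequality and $\log(np)\le n$, the empirical second moments of $Y$ and of all features are at most $C$, except with probability $n^{-11}$. On this event $|G|\le C$ and $|G(\eta)-G(\eta')|\le C\|f_\eta-f_{\eta'}\|_n$. In particular, the claim holds when $b(\eta)>n$.

Condition on features that satisfy the moment bound. The summands of $G$ are then independent, centered and sub-Gaussian, so
$$\|G(\eta)\|_{\psi_2}\le\frac{C\|h_\eta\|_n}{\sqrt n},\qquad\|G(\eta)-G(\eta')\|_{\psi_2}\le\frac{C\|f_\eta-f_{\eta'}\|_n}{\sqrt n}.\tag{A.9}$$
Write $\eta=(\eta_S,\vartheta)$ with $\vartheta=\theta_{1,S^c}$.

We first discretize $\eta_S$. If $\|\vartheta\|_1\le2n$, all entries of $\vartheta X_{i,S^c}$ are at most $Cn^2$ in absolute value. For each first-layer node, consider the hyperplanes
$$\{(w,t):w^\top X_{i,S}+t=k/n\},\qquad i\le n,\quad k\in\mathbb Z,\quad|k|\le C'n^3.$$
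They divide $\mathbb R^{s+1}$ into at most $(Cn^4)^{s+1}$ faces. At each $X_i$, two points of one face give values that either differ by at most $1/n$ or lie beyond the same end of the grid. For large $C'$, the node outputs differ by at most $1/n$ in both cases, for every such $\vartheta$.

Choose one point in each face. Discretize the upper parameters with mesh $1/n$, after truncating the hidden intercepts at $\pm Cn$. This gives a set $\mathcal N$ with $\log|\mathcal N|\le Cs\log n$. Any $\eta_S$ can be replaced by a member of $\mathcal N$ while changing every $f_\eta(X_i)$ by at most $C/n$, uniformly over $\|\vartheta\|_1\le2n$.

Next fix dyadic numbers $b\in[1/n,2n]$ and $\delta\in[1/n,C]$. Equip the ball $\{\|\vartheta\|_1\le b\}$ with the Euclidean seminorm $(\mathbb P_n\|\vartheta X_{S^c}\|^2)^{1/2}$. The map $\vartheta\mapsto f_\eta$ is $C$-Lipschitz from this seminorm to $\|\cdot\|_n$. The ball is the convex hull of at most $2m_1p$ points of seminorm at most $Cb$. So its Gaussian width is at most $Cb\sqrt{\log(np)}$, and it has a $\delta$-net of log-cardinality at most $C(1+b^2/\delta^2)\log(np)$.

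Take $u^2=C(s+b^2/\delta^2)\log(np)$ with $C$ large. Apply (A.9) and Talagrand's inequality, with a union bound over $b$, $\delta$, all $\eta_S'\in\mathcal N$ and all net points $\vartheta'$. Except with probability $n^{-11}$,
$$|G(\eta_S',\vartheta')|\le\frac{Cu\|h_{(\eta_S',\vartheta')}\|_n}{\sqrt n},\qquad|G(\eta_S',\vartheta)-G(\eta_S',\vartheta')|\le Cb\epsilon_n+\frac{Cu\delta}{\sqrt n}$$
for all $\vartheta$ in the ball within $\delta$ of $\vartheta'$.

Given $\eta$ with $b(\eta)\le n$, choose the smallest admissible $b\ge b(\eta)$ and $\delta\ge\|h_\eta\|_n$. Its approximant satisfies $\|h_{(\eta'_S,\vartheta')}\|_n\le C\delta$. Since $u\delta/\sqrt n\le C\epsilon_n(\sqrt s\,\delta+b)$, we obtain $|G(\eta)|\le C(1/n+\epsilon_nb+\sqrt s\,\epsilon_n\delta)$. The lemma follows. ∎

*Proof of Theorem 2.* We symmetrize while keeping a negative quadratic term, as in Liang et al. (2015). Let $Q(\eta)=C\{\epsilon_nb(\eta)+s\epsilon_n^2/\gamma\}$ with $C$ large. By Lemma 9,
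$$\Pr\big\{\exists\eta:\ |G(\eta)|-\tfrac\gamma4\mathbb P_nh_\eta^2>Q(\eta)\big\}\le n^{-10}.\tag{A.10}$$

Suppose that the sample admits an $\eta$ with
$$(\mathbb P-\mathbb P_n)l_\eta>\gamma\mathbb Ph_\eta^2+3Q(\eta).\tag{A.11}$$
Let $\mathbb P_n'$ be the mean over an independent sample. The variance of $l_\eta-\frac\gamma2h_\eta^2$ is at most $C\,\mathbb Ph_\eta^2$. By Chebyshev's inequality, with conditional probability at least $1/2$,
$$\mathbb P_n'(l_\eta-\tfrac\gamma2h_\eta^2)\ge\mathbb P(l_\eta-\gamma h_\eta^2)-Q(\eta).$$
Together with (A.11), this gives
$$(\mathbb P_n'-\mathbb P_n)(l_\eta-\tfrac\gamma4h_\eta^2)-\tfrac\gamma4(\mathbb P_n'+\mathbb P_n)h_\eta^2>2Q(\eta).$$
Exchange paired observations at random and apply (A.10) to each sample. The last inequality then holds for some $\eta$ with probability at most $2n^{-10}$. So (A.11) holds for some $\eta$ with probability at most $4n^{-10}$.

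Take a union bound over dyadic $\gamma\in[1/n,1]$. The minimum of $\gamma\mathbb Ph_\eta^2+s\epsilon_n^2/\gamma$ over these values is at most $C\{\sqrt s\,\epsilon_n(\mathbb Ph_\eta^2)^{1/2}+s\epsilon_n^2\}$. This proves (7) with probability at least $1-1/n$. ∎

### A.3 Proof of Theorem 3

Relabel the arguments so that $f_0$ depends on the first one. By the sparse Varshamov–Gilbert bound (Massart 2007, Lemma 4.10), there is a set $\mathcal W$ of unit vectors, each supported on $s-r$ of the coordinates $r+1,\dots,p$, such that
$$\log|\mathcal W|\ge cs\log(p/s),\qquad\tfrac12\le\|\omega-\omega'\|^2\le2\quad\text{for }\omega\ne\omega'.$$
For $\delta\in(0,1]$, let $B_\omega$ have rows $\sqrt{1-\delta^2}\,e_1+\delta\omega,\ e_2,\dots,e_r$.

For $\omega\ne\omega'$, the vectors $B_\omega X$ and $B_{\omega'}X$ share their last $r-1$ coordinates. Their first coordinates are independent of those and have correlation $\varrho\in[0,1-\delta^2/4]$. A Hermite expansion in the first coordinate gives
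$$\|f_0\circ B_\omega-f_0\circ B_{\omega'}\|^2_{L^2(\mathbb P)}\ge2(1-\varrho)\,\mathbb E\operatorname{Var}\{f_0(Z)\mid Z_2,\dots,Z_r\}\ge c\delta^2.$$
Since $g$ is Lipschitz, the Kullback–Leibler divergence between the corresponding samples is at most $Cn\delta^2$.

We use Birgé's form of Fano's inequality (Massart 2007, Corollary 2.18). If all divergences among $M\ge2$ laws are at most $\frac12\log M$, every test errs under one of them with probability at least an absolute constant. Take $\delta^2=c'\min\{1,s\log(p/s)/n\}$ with $c'$ small. Then, for some $\omega$,
$$\mathbb E\|f_{\tilde\eta}-f_0\circ B_\omega\|^2_{L^2(\mathbb P)}\ge c\delta^2.$$
The first bound of Lemma 8 completes the proof. ∎

### A.4 Proof of Proposition 1

(i) Suppose that links $g_k$ without optimal networks converge uniformly to a link $g$ of type (b). Minimizing sequences for $g_k$ are unbounded, so there are $\eta_k$ of norm at least $k$ that are optimal for $g_k$ to within $1/k$. Then $\mathcal E_0(\eta_k)\to0$ for $g$. Case 2 of Lemma 7 gives a convergent subsequence, which is a contradiction.

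(ii) We smooth a discontinuity, as Dereich et al. (2024) do for ReLU networks. As in Lemma 3, a minimizing sequence has a subsequence whose functions converge almost everywhere to some $f$. In this limit, the divergent nodes become constants or signs of affine functions. Combine the signs that belong to the same hyperplane. If all resulting coefficients vanish, then $f$ is computed by a network with $N\le K^2$, and by (4) the infimum is attained.

Otherwise $f=F+c\operatorname{sign}(\omega)$, where $c\ne0$ and $\omega$ is affine with unit gradient. The function $F$ is bounded and is continuous at almost every point of $H=\{\omega=0\}$. The function $f_\delta=F+c\,\psi(\omega/\delta)$ is also a limit of networks in $\Theta_r$, so $R(f_\delta)\ge R(f)$.

Let $\varphi$ be the Gaussian density. Substitute $\omega=\delta v$ and use dominated convergence. The terms containing $g$ cancel between $v$ and $-v$, so $\{R(f_\delta)-R(f)\}/\delta$ tends, as $\delta\downarrow0$, to
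$$\int_H\int_0^\infty\big\{A(F+c\psi(v))+A(F-c\psi(v))-A(F+c)-A(F-c)\big\}\,dv\,\varphi(x)\,dx .$$
This is negative by strict convexity of $A$, which is a contradiction. ∎
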